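# The Cost of Serving Every Group in an Online Data Market

Claude

*Autonomous unpublished manuscript*

## Abstract

Profit-seeking data sellers can neglect groups for which demand is weak. Chaintreau, Maio and Ziani showed that a demographic quota can correct this cheaply in a large market, but can shut down a small one. Their analysis has a fixed set of groups, identical sellers, and no transfer of learning. How much must a marketplace spend to make one model accurate for every group, when groups are numerous and sellers specialize?

We answer this question, up to a logarithmic factor, for realizable binary classification. Suppose that the hypothesis class has VC dimension $d$, and that each group can be sampled by two sellers at cost at most $\kappa$. We give a payment rule that spends $O((\kappa d/\varepsilon)\log(1/\varepsilon))$ and achieves expected error $\varepsilon$ *on every group, at every equilibrium*. This is nearly the worst-case price of learning a single group. The rule never sees group membership or sellers' costs. A quota can cost more by a factor proportional to the number of groups. If a group may have only one supplier, the optimal budget over all mechanisms is $\Theta(\kappa L/\varepsilon)$, where $L$ is the *Littlestone dimension*, which is infinite even for thresholds.

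A bounded budget therefore secures fairness from competing suppliers exactly for the PAC-learnable classes, and from sole suppliers exactly for the online-learnable classes.

## 1 Introduction

A model can be accurate on average and still fail populations that its training data overlooked [5]. When that data is purchased, its composition reflects what sellers found profitable to collect. The terms on which a marketplace pays for data thus help determine whom the model serves.

Chaintreau, Maio and Ziani [7] asked whether a marketplace can afford to insist on balance. They studied a quota that fixes each group's share of every dataset. They found that it can stop production altogether, although its relative cost disappears as demand grows. They left open the roles of specialization, transfer between groups, other fairness criteria, and other incentive schemes.

These issues matter most when groups are numerous, as they are for languages, dialects, and intersections of attributes. No seller reaches every population, and the marketplace may be unable even to list them. Much of what is learned from one group helps another, but the marketplace does not know where the gaps remain. *Must the cost of fairness grow with the number of groups?*

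We show that it need not, and that the budget required depends on whether sellers compete.

**Summary of contributions.** Let $K$ be the number of groups, $\kappa$ a bound on the cost of a sample, and $\varepsilon$ the target error.

- Our main result is that *two suppliers per group suffice to serve all groups at nearly the price of one* (Theorem 6.1). The marketplace pays sellers the Shapley value of the information that their labels carry about the submitted instances. The budget is independent of the numbers of groups and sellers, and specialization is arbitrary.
- We determine the optimal budget when a group may have a single supplier (Theorem 5.2). The Littlestone dimension replaces the VC dimension. The lower bound covers interactive mechanisms that observe group membership.
- When every seller can supply every group, we obtain a sharper result for *any learning algorithm* (Theorem 4.1). With $M$ sellers, every group reaches the accuracy that the in-distribution learning curve promises for a $1-1/M$ fraction of the entire budget.
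- We show that fairness finances itself, and that its relative cost vanishes, at market sizes independent of $K$ (Theorem 6.2).

| Setting (realizable labels) | Budget for error $\varepsilon$ on every group |
|---|---|
| A single group | $\Theta(\kappa d/\varepsilon)$ |
| A fixed quota | $\Omega(K\kappa d/\varepsilon)$ for some classes |
| One supplier per group | $\Theta(\kappa L/\varepsilon)$ |
| Two suppliers per group | $O((\kappa d/\varepsilon)\log(1/\varepsilon))$ |
| All $M\ge2$ sellers supply every group | $\Theta(\kappa d/\varepsilon)$ |

**Paper Organization.** Section (2) reviews earlier work, and Section (3) sets up the market. Section (4) treats equilibria and unspecialized sellers. Section (5) concerns quotas and monopolies. Section (6) presents the main result, and Section (7) discusses its scope. All proofs are in Appendix (A).

## 2 Related Literature

We build on the model of [7], which adds production decisions to the marketplace of Agarwal et al. [2]. Elzayn and Fish [10] study unequal errors when competing firms buy data for separate groups. Procurement from sellers with private costs has also been studied for a single learning or estimation objective [1, 16]. To our knowledge, the budget needed to serve all groups has not been characterized, and the separation between one and two suppliers is new.

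A second thread concerns learning several distributions at once [4]. A planner that samples on demand needs $\widetilde\Theta((d+K)/\varepsilon^2)$ samples in the agnostic setting [26]. Such a planner must inspect each group. Our bounds avoid the term in $K$ because the market draws on what sellers already know. When contributors are rewarded only through the model, equilibria can be very inefficient [3, 21]. Proposed remedies use an informed platform [14] or ask agents to report their distributions [21]. Those works compare against the best allocation for each instance, whereas our benchmark is the worst case for the class.

The closest positive result is that of Huang, Karimireddy and Jordan [17]. In linear regression with equal costs, they show that agents with log-determinant utilities produce a D-optimal design. By the Kiefer–Wolfowitz theorem [18], this design minimizes the largest prediction variance. We obtain an analogous conclusion for all VC classes, with unequal costs and sellers who care only about money.

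Our rules use several existing ideas. Shapley values [23] have been applied to accuracy [2, 12] and to Bayesian information gain [24]. Bias bounties reward outsiders for finding a model's weaknesses [13], and leave-one-out predictions appear in the payments of [6]. The rule in Section (4) combines proportional sharing [25] with rewards for exceeding the average [11]. Our predictors descend from Littlestone's optimal algorithm [19] and weighted majority [20]. The main new step is Lemma 6.1, which makes every prediction error profitable to at least one member of every pair of sellers.

## 3 Online Data Market Model

### 3.1 Samples and sellers

A sample is a pair $z=(x,y)$, where $x$ lies in a countable set $X$ and $y\in\{0,1\}$. Fix a class $\mathcal H\subseteq\{0,1\}^X$ of VC dimension $d\ge1$. Logarithms are to base two.

Consider a complete binary tree with an instance at each internal node and outgoing edges labeled $0$ and $1$. It is *shattered* if each root-to-leaf path agrees with some $h\in\mathcal H$. The Littlestone dimension $L=\operatorname{Ldim}(\mathcal H)$ is the supremum of the depths of shattered trees. It equals the optimal online mistake bound and satisfies $d\le L$ [19]. Thresholds on the rationals have $d=1$ and $L=\infty$.

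**Definition 3.1 (Market).** A market has a finite set $G$ of groups and $M$ sellers. Seller $j$ incurs a cost $\kappa_g^{(j)}\in(0,\infty]$ for each sample of group $g$. A random state, with finitely many possible values, determines a distribution $D_g$ over samples for each group.

The market has *noise level $\nu$* if, in every state, some $h^*\in\mathcal H$ has error at most $\nu$ on every $D_g$. It is *realizable* if it has noise level $0$.

Sellers know the market, including the distribution of the state, but not the realized state. A market with one state has complete information, as in [7]. Groups may overlap, and an infinite cost means that the seller cannot reach the group.

A *plan* for seller $j$ specifies how many samples to draw from each group. Draws are independent given the state. The seller submits the resulting multiset $S_j$. We write $S_T$ for the pooled samples of a coalition $T\subseteq[M]$, and set $S=S_{[M]}$ and $n=|S|$.

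### 3.2 Payments and the marketplace

Our upper bounds use a restricted kind of marketplace, while our lower bounds allow a general one.

**Definition 3.2 (Rule).** A rule maps $(S_1,\dots,S_M)$ to a possibly randomized predictor $f$ and real payments $P_1,\dots,P_M$, with $P_j=0$ whenever $S_j$ is empty. It is not told the groups, the costs, or the group from which a sample came.

**Definition 3.3 (Mechanism).** A mechanism is any protocol that ends with a predictor and payments, and lets each seller abstain for a payment of zero. It is told $G$ and $M$. It may randomize, exchange messages over many rounds, permit adaptive sampling, and observe every draw together with its group. It has no other information about the market.

### 3.3 Utilities, equilibria and demand

A seller's utility is its expected payment minus its expected production cost. *Equilibrium* means mixed Nash equilibrium, among strategies of finite expected cost. Sellers can abstain, so their equilibrium utilities are nonnegative.

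The error of group $g$ is
$$e_g\triangleq\Pr[f(x)\ne y].$$
The probability is over the state, the play of the game, and a fresh sample $(x,y)\sim D_g$.

Following [7], we summarize the buyers by a potential economic value $\rho_g\ge0$ for each group, and set $\rho\triangleq\sum_g\rho_g$. Buyers pay for improvement over guessing, so revenue is $\sum_g\rho_g(1-2e_g)_+$. *Surplus* is revenue minus expected production cost, and it never exceeds $\rho$. Demand enters only in Theorem 6.2.

### 3.4 Fairness and its price

We ask directly for accuracy on each group. Fix a reference cost $\kappa>0$, and call seller $j$ a *supplier* of $g$ if $\kappa_g^{(j)}\le\kappa$.

**Definition 3.4 (Fair budget).** Let $B_r(\varepsilon)$ be the infimum of the budgets $B$ for which some mechanism has the following property. In every realizable market an equilibrium exists, and at every equilibrium:

1. the expected total payment is at most $B$;
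2. $e_g\le\varepsilon$ for every group with at least $r$ suppliers.

## 4 Data market equilibria

Our accuracy guarantees rely on a single deviation, in which a seller keeps its strategy and draws one additional sample.

**Fact 4.1 (One more sample).** At an equilibrium of a rule, adding a fresh sample from $D_g$ to $S_j$ raises the expectation of $P_j$ by at most $\kappa_g^{(j)}$.

The same inequality holds at correlated equilibria, so our guarantees extend to them. The next lemma ensures that they are not vacuous.

**Lemma 4.1 (Existence).** *Fix a market and a rule. Suppose there are constants $B,c\ge0$ such that $P_j\ge-c|S_j|$ always, and $\mathbb E\sum_jP_j\le B$ for every profile of plans. Then an equilibrium exists.*

Appendix (A.1) gives the proof.

We begin with sellers who do not specialize. Here samples may be of any kind, and $e_g$ may be the expectation of any loss $\ell$ with values in $[0,1]$. Let $A$ be any learning algorithm on multisets. For each occurrence of a sample $z$ in $S$, let
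$$\ell_z\triangleq\ell(A(S-z),z)$$
be its leave-one-out loss, averaged over any randomness in $A$. Let $\bar\ell$ be the mean of these $n$ losses.

**Definition 4.1 (Pooled learning curve).** Let $\alpha>0$ and $0<\beta\le1$. The algorithm has pooled learning curve $Z-\alpha n^{-\beta}$ if every profile of plans with $n\ge1$ samples satisfies $\mathbb E[1-\bar\ell]\ge Z-\alpha n^{-\beta}$.

This is the power law used in [7], but accuracy is measured only on the training data's own demographics. It promises nothing for a group that is rare or absent.

**Definition 4.2 (Cross-validation rule).** Given $M\ge2$ and a budget $B>0$, set
$$n_0\triangleq\left(1-\frac1M\right)\frac B\kappa,\qquad b\triangleq\frac{B\,n_0^{\beta-1}}{\alpha\beta}.$$
The rule outputs $A(S)$ and pays
$$P_j=\sum_{z\in S_j}\left(\frac Bn+b(\ell_z-\bar\ell)\right).$$

The payments total exactly $B$ whenever any data is submitted.

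**Theorem 4.1.** *Suppose $A$ has pooled learning curve $Z-\alpha n^{-\beta}$. The cross-validation rule has an equilibrium. At every equilibrium, each group supplied by all $M$ sellers satisfies*
$$1-e_g\ \ge\ Z-\alpha n_0^{-\beta}.$$

Appendix (A.2) gives the proof. At cost $\kappa$, the whole budget buys $B/\kappa$ samples. Theorem 4.1 places every group at nearly that point on the curve, simultaneously.

The guarantee is nearly optimal even without transfer. Suppose group $g$ has error $\alpha_g(n_g+1)^{-\beta}$ when given $n_g$ samples of its own. Hölder's inequality gives a pooled curve with $Z=1$ and $\alpha=(\sum_g\alpha_g^{1/\beta})^\beta$. Conversely, every allocation of $n$ samples leaves some group with error at least $\alpha(n+|G|)^{-\beta}$.

For classification, we use two published bounds. The one-inclusion algorithm has $\bar\ell\le d/n$ on every dataset consistent with $\mathcal H$ [15]. On an arbitrary dataset, the leave-one-out error of its agnostic version exceeds the best empirical error in $\mathcal H$ by at most $16\sqrt{d/n}$ [8]. Since $n_0\ge B/(2\kappa)$, we obtain the following.

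**Corollary 4.1.** *For groups supplied by all $M\ge2$ sellers, a budget of $2\kappa d/\varepsilon$ ensures $e_g\le\varepsilon$ in realizable markets. A budget of $512\kappa d/\varepsilon^2$ ensures $e_g\le\nu+\varepsilon$ at noise level $\nu$, without knowledge of $\nu$.*

## 5 Quotas and monopolies can make fairness unaffordable

Throughout this section, $0<\varepsilon\le1/4$. We first record the price of one group, which follows from the classical argument of [9].

**Proposition 5.1.** *For every $r\ge1$, we have $B_r(\varepsilon)\ge\kappa(d-1)/(8\varepsilon)$, even when only single-group markets are considered.*

The intervention of [7] fixes a target vector $\gamma$ and requires a fraction $\gamma_g$ of the samples to come from group $g$. This can multiply the price by the number of groups.

**Theorem 5.1.** *For every finite $d$, there is a class with VC and Littlestone dimensions both equal to $d$ and with the following property. For every $M$ and every target vector $\gamma$ on $K$ groups, there is a realizable market, with all costs equal to $\kappa$, in which any $\gamma$-balanced production achieving $\max_ge_g\le\varepsilon$ has expected cost at least $K\kappa d/(8\varepsilon)$.*

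Appendix (A.3) proves both statements. With two sellers, Corollary 4.1 serves the same market for $2\kappa d/\varepsilon$. The sellers know which group needs data, and the quota prevents them from acting on that knowledge.

Can the marketplace also make use of a sole supplier's knowledge? It can, but at a different price.

**Theorem 5.2.** *If $2\le L\le\infty$, then*
$$\frac{\kappa L}{16\varepsilon}\ \le\ B_1(\varepsilon)\ \le\ \frac{4\kappa L}{\varepsilon}.$$
*For finite $L$, the upper bound is achieved by a rule with nonnegative payments.*

Appendix (A.4) gives the proof. The lower bound comes from information rent. A monopolist that can reach a more informative population may pretend that it cannot, and must be paid to reveal its access. These rents accumulate along a shattered tree. For thresholds, no finite budget suffices, although two unspecialized sellers would need only $2\kappa/\varepsilon$.

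## 6 Two suppliers per group make fairness affordable

The proof of Theorem 4.1 requires every seller to be able to produce the same sample. A new sample may reduce the payments for its producer's existing data, and these effects cancel only when summed over all sellers. With specialization, we need a rule under which new data never reduces its producer's credit.

We value a coalition by how much its labels reveal about *all submitted instances*. For $T\subseteq[M]$, partition $\mathcal H$ into cells, placing two hypotheses together if they agree on every instance submitted by sellers **outside** $T$. Call this finite partition $\mathcal C_T$. Let $\operatorname{err}(h,S_T)$ count the mistakes of $h$ on $S_T$, with multiplicity.

**Definition 6.1 (Information value).** Set
$$Q(T)\triangleq\sum_{C\in\mathcal C_T}\ \max_{h\in C}2^{-\operatorname{err}(h,S_T)},\qquad v(T)\triangleq\log\frac{Q(\emptyset)}{Q(T)}.$$
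With $c_T\triangleq|T|!\,(M-|T|-1)!/M!$, the Shapley value of seller $j$ is
$$\phi_j\triangleq\sum_{T\subseteq[M]\setminus\{j\}}c_T\log\frac{Q(T)}{Q(T\cup\{j\})}.\tag{1}$$

Thus $Q(T)$ counts the possible labelings of the outsiders' instances, discounting those that conflict with the coalition's data.

The predictor is derived from these values. Let $\Delta_j(x,y)$ be the change in $\phi_j$ if seller $j$ alone adds $(x,y)$ to its submission. Define
$$\Gamma(x,y)\triangleq\min_{j\ne k}\bigl(\Delta_j(x,y)+\Delta_k(x,y)\bigr).$$

**Definition 6.2 (Information rule).** Given $\varepsilon\in(0,1]$ and $\nu\ge0$, set $\delta\triangleq\varepsilon/120$. The rule pays
$$P_j=\frac\kappa\delta\Bigl(\phi_j-(\nu+\delta)|S_j|\Bigr)$$
and predicts $f(x)\in\arg\min_y\Gamma(x,y)$. If $M=1$, the predictor is arbitrary.

The marketplace buys information at a fixed price per bit and charges a fee per sample. It predicts the label for which it would owe less. The central step is to show that the opposite label is then worth a constant number of bits.

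**Lemma 6.1 (Every error is worth finding).** *For all submissions, all samples $(x,y)$, and all distinct sellers $j,k$, we have $\Delta_j(x,y)\ge0$ and*
$$\Delta_j(x,y)+\Delta_k(x,y)\ \ge\ \frac1{30}\,\mathbf 1[f(x)\ne y].$$

Appendix (A.5) gives the proof. A sample earns credit in two ways. It poses a new question to coalitions that exclude its producer, and it supplies an answer to coalitions that include its producer. From any one coalition, a seller collects only one kind of credit. A pair collects both kinds whenever the coalition contains exactly one of its members.

**Theorem 6.1.** *Let $d<\infty$. In every market with noise level $\nu$, the information rule has an equilibrium and satisfies the following.*

1. *For all strategies, the expected total payment is at most*
$$\frac{120\,\kappa d}{\varepsilon}\log\frac{240}{\varepsilon}.$$
*When $\nu=0$, this bound holds with probability one.*
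2. *At every equilibrium, for every group $g$ and all distinct sellers $j,k$,*
$$e_g\ \le\ 60\nu+\frac\varepsilon2+\frac\varepsilon4\cdot\frac{\kappa_g^{(j)}+\kappa_g^{(k)}}{\kappa}.$$
*In particular, $e_g\le60\nu+\varepsilon$ for every group with two suppliers.*

Appendix (A.6) gives the proof. A group's guarantee depends only on its own two cheapest sellers. Adding groups that are expensive, unreachable or monopolized affects neither that guarantee nor the budget bound, provided the noise level is unchanged. Under a quota, by contrast, one expensive group can halt all production [7, Theorem 5.1].

Combining our bounds gives a characterization.

**Corollary 6.1.** *For $0<\varepsilon\le1/4$,*
$$\frac{\kappa(d-1)}{8\varepsilon}\ \le\ B_2(\varepsilon)\ \le\ \frac{120\,\kappa d}{\varepsilon}\log\frac{240}{\varepsilon}.$$
*Thus $B_2(\varepsilon)$ is finite exactly when the VC dimension is finite, while $B_1(\varepsilon)$ is finite exactly when the Littlestone dimension is finite.*

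We can now return to whether buyers' payments can sustain the intervention.

**Theorem 6.2.** *Consider a realizable market in which every group has two suppliers and $\rho\ge\kappa d$. Use the information rule with $\nu=0$ and $\varepsilon=\sqrt{\kappa d/\rho}$. At every equilibrium, all groups have error at most $\varepsilon$. Both the surplus and the marketplace's revenue net of expected payments are at least*
$$\rho\left(1-2\varepsilon-120\,\varepsilon\log\frac{240}{\varepsilon}\right).$$

Appendix (A.7) gives the proof. The intervention finances itself once $\rho/(\kappa d)$ exceeds an absolute constant. As this ratio grows, the intervention retains a fraction tending to one of the surplus attainable by any market design, fair or otherwise. This holds however quickly the numbers of groups and sellers grow, and it protects groups for which there is no demand.

## 7 Limitations and Discussion

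Several qualifications apply.

- As in [7], sellers submit genuine samples. Our rules reward surprising labels, so they would need to be paired with a defense against fabrication. Two suppliers that collude must also be counted as one.
- Our guarantees concern each group's expected error, averaged over whatever the sellers do not know. They do not assert that all groups are well served in every realization.
- The benchmark is the worst case for $\mathcal H$. If the groups pose unrelated tasks, then $d$ itself grows with their number. An unusually easy market may also operate without intervention at a size below our self-financing threshold.
- For specialized sellers, we have not determined whether the factor $\log(1/\varepsilon)$ is necessary, or whether $60\nu$ can be reduced to $\nu$. Corollary 4.1 removes both losses for unspecialized sellers.
- We make no claim that the information rule is computationally efficient. The cross-validation rule needs only $n+1$ runs of the learner.

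Within this scope, a marketplace can serve every group without knowing which groups exist. What it needs is a second source of data for each. This gives a concrete economic reason for efforts toward representative data to support independent suppliers.

## A Proofs

Each of our rules has payments of absolute value $O(1+n)$. Strategies of finite expected cost have $\mathbb En<\infty$, so the expected payments under these rules are finite.

We use the standard interpretation of $c_T$: it is the probability that $T$ is the set of sellers preceding $j$ in a uniformly random order. In particular, the Shapley values of a game $v$ sum to $v([M])-v(\emptyset)$.

### A.1 Proof of Lemma (4.1)

If all costs are infinite, there is nothing to prove. Otherwise, let $\kappa_{\min}>0$ be the smallest cost, and choose an integer $N$ with
$$N\kappa_{\min}>B+cB/\kappa_{\min}.$$
Restrict each seller to plans of finite cost with at most $N$ samples. By Nash's theorem, this finite game has a mixed equilibrium.

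Every seller has nonnegative utility at this equilibrium. The expected total production cost is therefore at most $B$, which gives $\mathbb En\le B/\kappa_{\min}$.

If seller $j$ deviates to any plan, its expected payment is
$$\mathbb E\sum_kP_k-\sum_{k\ne j}\mathbb EP_k\ \le\ B+cB/\kappa_{\min}.$$
A plan with more than $N$ samples costs more than this. Hence no excluded plan is a profitable deviation. ∎

### A.2 Proof of Theorem (4.1)

Total payments are at most $B$, and $P_j\ge-b|S_j|$. Lemma 4.1 gives existence.

Fix an equilibrium and a group $g$ supplied by all sellers. Draw a fresh $z\sim D_g$ and let $S'=S+z$. Each occurrence $z'$ in $S'$ would be paid
$$p(z')=\frac B{n+1}+b\bigl(\ell_{z'}(S')-\bar\ell(S')\bigr).$$
These amounts sum to $B$, and they do not depend on who submits $z$.

If seller $j$ submits $z$, it receives $p(z)+\sum_{z'\in S_j}p(z')$. Summing over the $M$ separate deviations gives
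$$Mp(z)+\bigl(B-p(z)\bigr)=(M-1)p(z)+B.$$
The original payments total at most $B$. By Fact 4.1, $(M-1)\,\mathbb Ep(z)\le M\kappa$. Equivalently, $\mathbb Ep(z)\le B/n_0$.

Put $q=1/(n+1)$ and $q_0=1/n_0$. Since $S'-z=S$, we have $\mathbb E\ell_z(S')=e_g$. Conditional on the sellers' plans, $S'$ is generated by a profile of plans with $n+1$ samples. Hence $\mathbb E\bar\ell(S')\le1-Z+\alpha\,\mathbb Eq^\beta$. Substituting these into $\mathbb Ep(z)\le Bq_0$ yields
$$e_g\le1-Z+\mathbb E\left[\alpha q^\beta-\frac Bb(q-q_0)\right].$$
By construction, $B/b=\alpha\beta q_0^{\beta-1}$ is the derivative of the concave function $\alpha q^\beta$ at $q_0$. The bracket is therefore at most $\alpha q_0^\beta$. ∎

### A.3 Proofs of Proposition (5.1) and Theorem (5.1)

We adapt the hard distribution of [9].

**Claim A.1.** *Let $0<\varepsilon\le1/4$. Suppose the state consists of $m$ independent fair bits, which label distinct instances $x_1,\dots,x_m$. Group $g$ puts mass $4\varepsilon/m$ on each of these instances and its remaining mass on a fixed sample. Suppose no other group that can be sampled at finite cost depends on the state. Let $N$ count the draws from $g$. Under any mechanism and any strategies, $e_g\le\varepsilon$ implies $\mathbb EN\ge m/(8\varepsilon)$.*

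*Proof.* Let $E_i$ be the event that $x_i$ is never drawn from $g$. Flip the $i$-th bit while keeping all other randomness fixed. The two executions coincide until $x_i$ is drawn from $g$. Thus $E_i$ is unchanged, and on $E_i$ the predictor is unchanged. It follows that $f$ errs at $x_i$ with probability at least $\Pr[E_i]/2$.

Each draw from $g$ yields $x_i$ with probability $4\varepsilon/m$, regardless of the past. Hence $1-\Pr[E_i]\le4\varepsilon\,\mathbb EN/m$. Summing the errors over $i$ gives
$$e_g\ge2\varepsilon\left(1-\frac{4\varepsilon\,\mathbb EN}{m}\right),$$
which implies the claim. ∎

*Proof of Proposition 5.1.* The case $d=1$ is immediate. Otherwise, take any finite $m$ with $1\le m\le d-1$ and a shattered set $x_0,\dots,x_m$. Use the single group of Claim A.1, with fixed sample $(x_0,0)$, and $r$ sellers of cost $\kappa$. This market is realizable. At equilibrium, expected payments cover expected costs. Achieving error $\varepsilon$ therefore requires a payment of at least $\kappa m/(8\varepsilon)$. ∎

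*Proof of Theorem 5.1.* Let $X=\{x_0\}\cup(\mathbb N\times[d])$. Let $\mathcal H$ contain the functions that vanish outside some single block $\{g\}\times[d]$. Each block is shattered. An online learner that predicts $0$ except on known positive instances makes at most $d$ mistakes. Both dimensions therefore equal $d$.

Group $g\in[K]$ puts mass $4\varepsilon/d$ on each instance of block $g$ and the rest on $x_0$. Choose $g^*$ with $\gamma_{g^*}\le1/K$. Label block $g^*$ by independent fair bits, and label everything else $0$.

By Claim A.1, error $\varepsilon$ requires at least $d/(8\varepsilon)$ draws from $g^*$ in expectation. A $\gamma$-balanced dataset contains at least $K$ times as many samples in total as it contains from $g^*$. ∎

### A.4 Proof of Theorem (5.2)

**Lower bound.** Fix a finite $m\ge1$ with $m+1\le L$, and a shattered tree of depth $m+1$. Let $x_0$ be its root instance, and pass to the subtree reached by label $0$. Index the internal nodes of this subtree by binary strings $u$ of length less than $m$, with instances $x_u$. For every string $u$ of length at most $m$, choose $h_u\in\mathcal H$ that labels $x_0$ by $0$ and follows the path $u$.

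Let $G$ be the set of these internal nodes. Group $u$ has instance $x_u$ with probability $4\varepsilon$, and $x_0$ otherwise. For each $u\in G$, define a realizable one-seller market $\mathcal M_u$ as follows.

- The state is a fair bit $y$, and all instances are labeled by $h_{uy}$.
- Group $u$ costs $\kappa$, its proper ancestors cost $\kappa/2$, and all other groups have infinite cost.

The mechanism is given the same $G$ and $M$ in all these markets.

Suppose a mechanism meets Definition 3.4 with $r=1$ and budget $B$. Fix an equilibrium in each $\mathcal M_u$. Let $V_u$ be the seller's utility and $N_u$ its expected number of draws from group $u$. The ancestors' distributions do not depend on the state, so Claim A.1, with a single bit, gives $N_u\ge1/(8\varepsilon)$.

Suppose $u$ has length less than $m-1$. In both states of $\mathcal M_{uy}$, group $u$ and its ancestors have the same distributions as in state $y$ of $\mathcal M_u$. The seller in $\mathcal M_{uy}$ can therefore replay its strategy from $\mathcal M_u$. Doing so produces the same distribution of transcripts and payments as in state $y$ of $\mathcal M_u$, and it saves $\kappa/2$ on each draw from $u$. Averaging over $y$ gives
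$$\frac{V_{u0}+V_{u1}}2\ \ge\ V_u+\frac\kappa2N_u\ \ge\ V_u+\frac\kappa{16\varepsilon}.$$

The utility at the root is nonnegative. Repeatedly choosing the child with the larger utility, we reach a node $u$ of length $m-1$ with $V_u\ge(m-1)\kappa/(16\varepsilon)$. In that market,
$$B\ \ge\ V_u+\kappa N_u\ \ge\ \frac{(m+1)\kappa}{16\varepsilon}.$$
Take $m=L-1$, or let $m\to\infty$ if $L=\infty$.

**Upper bound.** Let $L<\infty$. Write $\mathcal H(R)$ for the hypotheses consistent with a dataset $R$, and set $\operatorname{Ldim}(\emptyset)=-1$. Pay each seller $4\kappa/\varepsilon$ times its Shapley value in the game
$$v(T)=L-\operatorname{Ldim}(\mathcal H(S_T)).$$
This game is monotone, and a seller with no samples has Shapley value zero. In a realizable market, $v([M])\le L$. The payments are thus nonnegative and total at most $4\kappa L/\varepsilon$. Lemma 4.1 gives existence.

For a coalition $W$, let $a_W(x,y)\ge0$ be the decrease in $\operatorname{Ldim}(\mathcal H(S_W))$ caused by adding $(x,y)$. Then
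$$a_W(x,0)+a_W(x,1)\ge1.$$
Otherwise, both restrictions would retain the full dimension, and joining their shattered trees at $x$ would give a deeper shattered tree.

If seller $j$ adds $(x,y)$, its Shapley value rises by
$$\Lambda_j(x,y)=\sum_{W\ni j}c_{W\setminus\{j\}}\,a_W(x,y).$$
The weights depend only on $|W|$ and sum to one. For $k\ne j$, the coalitions that also contain $k$ have total weight $1/2$, the probability that $k$ precedes $j$. Hence, for all $j$ and $k$, equal or not,
$$\Lambda_j(x,0)+\Lambda_k(x,1)\ge\tfrac12.$$

Let $f(x)$ be a label minimizing $\min_j\Lambda_j(x,y)$. If $f(x)\ne y$, then $\Lambda_j(x,y)\ge1/4$ for every $j$. Applying Fact 4.1 to a supplier of $g$ gives $(4\kappa/\varepsilon)(e_g/4)\le\kappa$. Thus $e_g\le\varepsilon$. ∎

### A.5 Proof of Lemma (6.1)

Fix the submissions and an instance $x$.

**Step 1: the effect on one coalition.** For $T\subseteq[M]$, a cell $C\in\mathcal C_T$, and $y\in\{0,1\}$, let
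$$w_y(C)=\max\left\{2^{-\operatorname{err}(h,S_T)}:h\in C,\ h(x)=y\right\},$$
where an empty maximum is $0$. Then $Q(T)=\sum_C\max(w_0,w_1)$. Define
$$s_T=\frac1{Q(T)}\sum_C\min(w_0,w_1),$$
$$a_T(y)=\frac1{Q(T)}\sum_C\Bigl(\max(w_0,w_1)-\max\bigl(w_y,\tfrac12w_{1-y}\bigr)\Bigr).$$
We have $s_T\in[0,1]$ and $a_T(y)\in[0,1/2]$.

Suppose a seller outside $T$ adds $(x,y)$. Each cell is split according to $h(x)$, and the weights of hypotheses do not change. The cell's contribution becomes $w_0+w_1$. Thus $Q(T)$ is multiplied by $1+s_T$.

Suppose instead that a seller inside $T$ adds $(x,y)$. The cells do not change, and hypotheses with $h(x)\ne y$ have their weights halved. Thus $Q(T)$ is multiplied by $1-a_T(y)$.

We claim that, for every $T$,
$$s_T+a_T(0)+a_T(1)\ge\tfrac12.\tag{2}$$
By symmetry, consider a cell with $w_0\ge w_1$. Its contributions to the three numerators are $w_1$, $0$, and $w_0-\max(w_1,w_0/2)$. Their sum is at least $w_0/2$. Summing over cells proves (2).

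**Step 2: the effect on one seller.** Choose $t$ uniformly in $[0,1]$, and then include each seller independently with probability $t$. The resulting distribution on coalitions is
$$\pi(T)=\int_0^1t^{|T|}(1-t)^{M-|T|}\,dt.$$
For $j\notin T$, the beta integral gives $c_T=\pi(T)+\pi(T\cup\{j\})$.

By (1) and Step 1,
$$\Delta_j(x,y)=\sum_{T\not\ni j}c_T\Bigl[\log(1+s_T)-\log\bigl(1-a_{T\cup\{j\}}(y)\bigr)\Bigr].$$
We have $\log(1+s)\ge s$ on $[0,1]$ and $-\log(1-a)\ge a$ on $[0,1)$. Therefore
$$\Delta_j(x,y)\ \ge\ \sum_{T\not\ni j}\pi(T)\,s_T+\sum_{T\ni j}\pi(T)\,a_T(y)\ \ge\ 0.\tag{3}$$

**Step 3: the effect on pairs.** Say that $T$ *separates* a pair of sellers if it contains exactly one of them. Adding (3) for distinct $j$ and $k$, and dropping nonnegative terms, gives
$$\Delta_j(x,y)+\Delta_k(x,y)\ \ge\sum_{T\text{ separates }\{j,k\}}\pi(T)\bigl(s_T+a_T(y)\bigr).\tag{4}$$

Given two pairs, the probability under $\pi$ that $T$ separates both is as follows.

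- If the pairs coincide, it is $\int_0^12t(1-t)\,dt=1/3$.
- If they share one seller, it is $\int_0^1\bigl(t(1-t)^2+t^2(1-t)\bigr)\,dt=1/6$.
- If they are disjoint, it is $\int_0^14t^2(1-t)^2\,dt=2/15$.

Apply (4) to a pair attaining $\Gamma(x,0)$ and to a pair attaining $\Gamma(x,1)$. Keep only the coalitions that separate both pairs, and use (2). This gives
$$\Gamma(x,0)+\Gamma(x,1)\ \ge\ \frac2{15}\cdot\frac12=\frac1{15}.$$

If $f(x)\ne y$, then $\Gamma(x,y)\ge\Gamma(x,1-y)$, so $\Gamma(x,y)\ge1/30$. Since $\Gamma(x,y)$ is a minimum over all pairs, the lemma follows. ∎

### A.6 Proof of Theorem (6.1)

**Budget.** The quantity $Q(\emptyset)$ is the number of labelings that $\mathcal H$ induces on the submitted instances. Sauer's lemma [22] bounds it by $\sum_{i\le d}\binom ni$. For $\theta\in(0,1]$,
$$\sum_{i\le d}\binom ni\le\theta^{-d}\sum_i\binom ni\theta^i=\theta^{-d}(1+\theta)^n.$$
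Taking $\theta=\delta/2$ and using $\log(1+\theta)\le2\theta$, we obtain
$$\log Q(\emptyset)\le d\log(2/\delta)+\delta n.$$

The partition $\mathcal C_{[M]}$ has a single cell, so $Q([M])\ge2^{-\operatorname{err}(h^*,S)}$. The Shapley values sum to $v([M])$. Hence
$$\sum_jP_j=\frac\kappa\delta\bigl(v([M])-(\nu+\delta)n\bigr)\ \le\ \frac\kappa\delta\left(d\log\frac2\delta+\operatorname{err}(h^*,S)-\nu n\right).$$
Conditional on the state and the plans, the expectation of $\operatorname{err}(h^*,S)$ is at most $\nu n$. When $\nu=0$, it vanishes with probability one. Substituting $\delta=\varepsilon/120$ proves part 1.

**Existence.** Moving seller $j$ into a coalition merges cells and weakly decreases the weights of hypotheses. Thus $Q(T\cup\{j\})\le Q(T)$, with equality if $S_j$ is empty. It follows that $\phi_j\ge0$, and that $P_j=0$ for an empty submission. Moreover,
$$P_j\ge-\frac\kappa\delta(\nu+\delta)|S_j|.$$
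Together with part 1, this verifies the hypotheses of Lemma 4.1.

**Accuracy.** Fix an equilibrium and draw a fresh $(x,y)\sim D_g$. Fact 4.1 gives, for every seller $j$,
$$\mathbb E\,\Delta_j(x,y)\ \le\ \nu+\delta+\delta\,\frac{\kappa_g^{(j)}}\kappa.$$
Add the inequalities for $j$ and $k$, and apply Lemma 6.1:
$$\frac{e_g}{30}\ \le\ 2\nu+2\delta+\delta\,\frac{\kappa_g^{(j)}+\kappa_g^{(k)}}\kappa.$$
Substituting $\delta=\varepsilon/120$ proves part 2. ∎

### A.7 Proof of Theorem (6.2)

Theorem 6.1 gives $e_g\le\varepsilon$ for every group, so revenue is at least $\rho(1-2\varepsilon)$. Since $\kappa d=\rho\varepsilon^2$, total payments are at most $120\rho\varepsilon\log(240/\varepsilon)$. Subtracting proves the bound on net revenue.

Sellers have nonnegative utility, so expected production costs are at most expected payments. The same bound therefore holds for the surplus. ∎
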